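# Compressive Sensing With Designed Side Information: The Measurement Threshold for Generic GMM Signals, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—A signal is to be recovered from $m_1$ random linear measurements, aided by $m_2$ designed linear measurements of a second signal. The two signals follow a joint Gaussian mixture model (GMM) with generic class subspaces. Chen, Renna and Rodrigues gave a sufficient condition for the minimum mean squared error (MMSE) to vanish in the low-noise limit. We prove necessary and sufficient conditions that agree up to an absolute constant. For an integer $\ell$ computed from the ranks and dimensions, $m_1\ge \ell-1$ is necessary and $m_1\ge \ell+2$ is sufficient, with probability one. If all classes have the same ranks, then $\ell+1$ suffices, and we give the threshold in closed form to within two measurements. For nondegenerate sources and kernels that do not vary with the noise level, we also obtain an exact geometric criterion. In that setting, equal ranks force the threshold to be $\ell$ or $\ell+1$, and an example shows that both values can have positive probability. The earlier sufficient count can exceed ours by an unbounded factor. Our kernels come from an existence proof.

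**Index Terms**—Compressive sensing, side information, projection kernel design, Gaussian mixture models, Schubert calculus.

## I. INTRODUCTION

A low-rank GMM places a signal on a finite union of affine subspaces, so few linear measurements can determine it. Renna *et al.* [2] located the low-noise threshold for this model to within one measurement. The same accuracy was reached in [3] when the decoder also receives random measurements of a correlated signal, called side information. Designing the kernel applied to the signal of interest changes this threshold little [4].

Designing the kernel applied to the side information matters more. Chen, Renna and Rodrigues [1], [5] solved that problem for a single Gaussian class. For mixtures, their main result [1, Theorem 3] is a sufficient condition, obtained by dividing the rows of the kernel among the classes. To our knowledge it is the best available condition, and the only known converse applies the Gaussian result to each class separately. This leaves the question:

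*How many measurements are needed when one side information kernel is designed jointly for all classes?*

The decoder may use different linear combinations of the rows in different classes. One row space can therefore serve every class far better than a division of the rows suggests. For real sources with generic class subspaces, our contributions are:

- A geometric condition for reliable reconstruction. It is exact for nondegenerate sources and noise-independent kernels, and accurate to one measurement in general (Theorem 1).
- Bounds that depend only on ranks and dimensions and differ by at most three measurements, for any number of classes (Theorem 2). For nondegenerate sources with equal ranks and noise-independent kernels, they differ by one. This last gap cannot be removed in general (Proposition 3).
- Closed forms for the rank condition under a balance hypothesis, and for the threshold, to within two measurements, when ranks are equal (Theorem 4 and Corollary 5).

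Several of our tools come from elsewhere. The differential rank test in Appendix B is familiar from interference alignment [6], [7] and Schubert calculus [8]. We use Schofield's theorem on quiver representations [9], and the scale invariance drawn from it is an instance of saturation [10], [11]. Real solutions in even dimensions come from a theorem of Fehér and Matszangosz [12]. The set appearing in Theorem 4 is a rescaling of the one found for sums of projections in [13], and its two symmetries also underlie the classification of tight fusion frames [14]. What we add is the reduction of the MMSE problem to subspace incidence, a rounding argument that covers all dimensions at constant cost, and the resulting thresholds.

### A. Organization

Section II gives the model, Section III the results, and Section IV a comparison with [1]. Section V concludes. The Appendices contain the proofs.

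### B. Notation

Matrices and vectors are bold, and subspaces are italic capitals. The annihilator of $W$ is $W^\perp$. A *general* tuple of subspaces is one in a suitable dense Zariski-open set.

## II. SYSTEM MODEL

The decoder estimates $\mathbf x_1\in\mathbb R^{n_1}$ from

$$\mathbf y_1=\mathbf\Phi_1\mathbf x_1+\mathbf w_1\in\mathbb R^{m_1},\qquad \mathbf y_2=\mathbf\Phi_2\mathbf x_2+\mathbf w_2\in\mathbb R^{m_2}.\tag{1}$$

Here $\mathbf x_2\in\mathbb R^{n_2}$ with $m_2\le n_2$, and the noises $\mathbf w_i\sim\mathcal N(\mathbf 0,\sigma_i^2\mathbf I)$ are independent of each other and of the source. There are $K$ classes, with probabilities $\pi_k>0$. They correspond to the label pairs of positive probability in [1].

In class $k$, the pair $\mathbf x=(\mathbf x_1,\mathbf x_2)$ is Gaussian. Let $a_k,b_k,r_k$ be the ranks of the covariances $\mathbf\Sigma^{(k)}_{\mathbf x_1}$, $\mathbf\Sigma^{(k)}_{\mathbf x_2}$, $\mathbf\Sigma^{(k)}_{\mathbf x}$. With $\mathbf\Sigma^{(k)}_{\mathbf x_2|\mathbf x_1}$ denoting the conditional covariance, put

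$$E_k=\operatorname{Im}\mathbf\Sigma^{(k)}_{\mathbf x_1},\qquad D_k=\operatorname{Null}\mathbf\Sigma^{(k)}_{\mathbf x_2|\mathbf x_1},\qquad N_k=\operatorname{Null}\mathbf\Sigma^{(k)}_{\mathbf x_2}.\tag{2}$$

Thus $D_k$ consists of the linear functionals of $\mathbf x_2$ that $\mathbf x_1$ determines in class $k$. It has dimension $n_2-r_k+a_k$ and contains $N_k$ with codimension $c_k=a_k+b_k-r_k$.

Throughout, the source is *generic*: the ranks are fixed, and the triples $(E_k,D_k,N_k)$ have a joint density on the corresponding product of Grassmann and flag manifolds. This is the precise form in which we use the random-subspace assumption of [1]. All other source parameters, including the means, are arbitrary. The kernel $\mathbf\Phi_1$ has a density and is independent of the source.

We call the source *nondegenerate* if

$$a_k<n_1\quad\text{and}\quad c_k\ge1\qquad\text{for all }k.\tag{3}$$

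This is assumed only where stated.

As in [1], the decoder knows the model and the kernels, and the optimal kernel is

$$\mathbf\Phi_2^\star\in\arg\min\left\{\mathrm{MMSE}(\sigma_1^2,\sigma_2^2,\mathbf\Phi_1,\mathbf\Phi_2):\operatorname{tr}(\mathbf\Phi_2\mathbf\Phi_2^{\mathrm T})\le m_2\right\}.\tag{4}$$

Reconstruction is *reliable* if the MMSE of $\mathbf x_1$ tends to zero as $\sigma_1^2,\sigma_2^2\to0$. Since $\mathbf\Phi_2^\star$ may vary with the noise level, there are two thresholds for each $m_2$:

- $m_1^\star$ is the least $m_1$ for which $\mathbf\Phi_2^\star$ gives reliable reconstruction for almost every $\mathbf\Phi_1$.
- $m_1^\circ$ is the least $m_1$ for which, for almost every $\mathbf\Phi_1$, some noise-independent $\mathbf\Phi_2$ does so.

## III. BOUNDS ON THE NUMBER OF MEASUREMENTS

### A. Conditions on the Source Subspaces

Let $m_0=\max_k(r_k-b_k)$. Call $m_1$ *weakly feasible* if $m_1\ge m_0$ and some $m_2$-dimensional subspace $W\subseteq\mathbb R^{n_2}$ satisfies

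$$\dim(W\cap D_k)\ge a_k-m_1\qquad\text{for all }k.\tag{5}$$

Call $m_1$ *feasible* if, in addition, $W$ can be chosen with equality in (5) for at most one $k$. Let $\nu$ be the least feasible integer.

**Theorem 1.** *For a generic source, the following hold with probability one.*

1. *The threshold $m_1^\star$ is weakly feasible, and*
$$\nu-1\le m_1^\star\le m_1^\circ\le\max\{\nu,m_0+1\}.$$
2. *If the source is nondegenerate, then $m_1^\circ=\nu$.*

*Proof:* See Appendix A. ∎

The subspace $W$ is the row space of $\mathbf\Phi_2$. Equality in (5) makes the measurements of a decodable class fill all of $\mathbb R^{m_1+m_2}$, and two such classes cannot be separated. For $K=1$ we get $\nu=\max\{r_1-b_1,a_1-m_2\}$, in agreement with [1, Theorem 1]. The lower bounds hold for every $\mathbf\Phi_1$, so they also apply when both kernels are designed.

### B. Conditions on the Ranks

Consider a list of integer pairs $(t_k,j_k)$, and discard those with a nonpositive entry. We say that the list *packs into* $m\times p$ if there are subspaces $A_k\subseteq\mathbb R^m$ and $B_k\subseteq\mathbb R^p$, of dimensions $t_k$ and $j_k$, such that the sum

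$$\sum_k A_k\otimes B_k\subseteq\mathbb R^m\otimes\mathbb R^p\tag{6}$$

is direct. One rank computation decides this with probability one: draw Gaussian matrices $\mathbf A_k\in\mathbb R^{m\times t_k}$ and $\mathbf B_k\in\mathbb R^{p\times j_k}$, and test whether the blocks $\mathbf A_k\otimes\mathbf B_k$, placed side by side, have full column rank.

Define $\ell$ as the least $m_1\ge m_0$ such that, for some class $h$, the pairs

$$t_k=a_k-m_1+1_{\{k\ne h\}},\qquad j_k=r_k-m_1-m_2+1_{\{k\ne h\}}\tag{7}$$

pack into $m_2\times(n_2-m_2)$. Set $\gamma=1$ if both of the following hold, and $\gamma=2$ otherwise:

- $m_2$ is even, or all $a_k$ have the same parity;
- $n_2-m_2$ is even, or all $r_k$ have the same parity.

In particular, $\gamma=1$ when the ranks do not depend on the class.

**Theorem 2.** *For a generic source, with probability one,*

$$\ell-1\le m_1^\star\le m_1^\circ\le\ell+\gamma.\tag{8}$$

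*If the source is nondegenerate, then with probability one*

$$\ell\le m_1^\circ\le\ell+\gamma.\tag{9}$$

*If it is nondegenerate and the density of its subspaces is everywhere positive, then $m_1^\circ=\ell$ with positive probability.*

*Proof:* See Appendix B. ∎

The lower bound in (9) is therefore the best one expressible through ranks and dimensions. Some gap is unavoidable, because the threshold can be random.

**Proposition 3.** *Let $K=5$, $n_2=4$, $m_2=2$ and $(a_k,b_k,r_k)=(a,3,a+2)$, where $1\le a<n_1$. Suppose the density of the source subspaces is everywhere positive. Then $\ell=a$. With positive probability $m_1^\star=m_1^\circ=a$, and with positive probability $m_1^\star=m_1^\circ=a+1$.*

*Proof:* See Appendix B. ∎

### C. Closed Forms

Put $\xi_0=0$ and $\xi_{i+1}=1/(K(1-\xi_i))$, stopping if the sequence reaches $1$. Define the closed set

$$\Xi_K=\{\xi_i\}_i\cup\{1-\xi_i\}_i\cup\{\tau\in[0,1]:K\tau(1-\tau)\ge1\}.$$

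For $\tau\in[0,1]$, let $\lceil\tau\rceil_K$ be the least element of $\Xi_K$ that is at least $\tau$.

**Theorem 4.** *Let $1\le t_k\le m$ and $1\le j_k\le p$ for $k=1,\dots,K$.*

1. *If the pairs pack into $m\times p$, then $\sum_k t_kj_k\le mp$. The converse holds under the balance condition*
$$\sum_k j_k\min\{t_k,t_i\}\big(m-\max\{t_k,t_i\}\big)\ge j_im^2\qquad\text{for all }i.\tag{10}$$
2. *If all pairs equal $(t,j)$, they pack if and only if $K\lceil t/m\rceil_K\,j\le p$.*

*Proof:* See Appendix C. ∎

**Corollary 5.** *Suppose every class of a generic source has ranks $(a,b,r)$. Let $L$ be the least $m_1\ge r-b$ such that either $m_1\ge\min\{a,r-m_2\}$, or*

$$0<a-m_1\le m_2\quad\text{and}\quad K\left\lceil\frac{a-m_1}{m_2}\right\rceil_K(r-m_1-m_2)\le n_2-m_2.\tag{11}$$

*Then $L\le m_1^\star\le m_1^\circ\le L+2$ with probability one.*

*Proof:* See Appendix C. ∎

When $\tau=(a-m_1)/m_2$ satisfies $K\tau(1-\tau)\ge1$, condition (11) reads

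$$K\,(a-m_1)(r-m_1-m_2)\le m_2\,(n_2-m_2).\tag{12}$$

The ambient dimension $n_2$, which does not appear in the condition of [1], thus controls how much design can achieve.

## IV. NUMERICAL EXAMPLES

Take $K=20$, $n_1=192$ and $n_2=528$, the sizes used in the case study of [1]. We choose ranks $(a,b,r)=(30,60,70)$ and impose no hardware constraint on the kernel. For $m_2\le r-a$, the best row allocation in [1, Theorem 3] gives the condition $m_1>a-\lfloor m_2/K\rfloor$.

| $m_2$ | 8 | 16 | 24 | 32 |
|---|---|---|---|---|
| Sufficient $m_1$ for a random kernel [3] | 31 | 31 | 31 | 31 |
| Sufficient $m_1$ in [1, Theorem 3] | 31 | 31 | 30 | 30 |
| Sufficient $m_1$ in Theorem 2, $\ell+1$ | 27 | 21 | 15 | 11 |
| Necessary $m_1$ for noise-independent kernels, $\ell$ | 26 | 20 | 14 | 10 |

The values of $\ell$ follow from part 1 of Theorem 4. For example, $m_2=16$ gives $m_2(n_2-m_2)=8192$. The sum $\sum_k t_kj_k$ is $8593$ at $m_1=19$. It is $7655$ at $m_1=20$, where (10) holds.

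The improvement is unbounded. For a positive integer $s$, take $K=20$, $n_2=528s$, $a=30s$, $b=r=70s$ and $m_2=40s$. Then (11) holds at $m_1=0$, because $3/4\in\Xi_{20}$ and $450s\le488s$. Two measurements of $\mathbf x_1$ therefore suffice for every $s$, whereas the condition of [1] asks for $m_1>28s$.

## V. CONCLUSION

For generic GMM sources, we have located the reconstruction threshold under optimal side information design to within an absolute constant. For nondegenerate sources with equal ranks and noise-independent kernels, the remaining gap of one measurement is in general unavoidable.

We have not shown that $\gamma=2$ is ever needed, nor determined when noise-dependent kernels save a measurement. The proof also gives no efficient algorithm for finding the kernel.

## APPENDIX A

### A. The Noiseless Problem

Let $M_0(\mathbf\Phi_1,\mathbf\Phi_2)$ be the MMSE given $\mathbf y=(\mathbf\Phi_1\mathbf x_1,\mathbf\Phi_2\mathbf x_2)$. Independent noise cannot help, so $\mathrm{MMSE}\ge M_0$. For fixed kernels the MMSE tends to $M_0$. Indeed, bounded Lipschitz estimators are dense in $L^2$ of the law of $\mathbf y$, and the error of each is continuous at zero noise.

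The quantity $M_0$ depends on $\mathbf\Phi_2$ only through its row space, and cannot increase when that space is enlarged. We may therefore assume that $\mathbf\Phi_2$ has orthonormal rows, spanning a space $W$ of dimension $m_2$. Such a kernel obeys the constraint in (4), so $m_1^\star\le m_1^\circ$. Write $d_k=\dim(W\cap D_k)$.

In class $k$, let $G_k$ and $Y_k$ be the affine supports of $(\mathbf x_1,\mathbf\Phi_2\mathbf x_2)$ and $\mathbf y$. By (2), $\dim G_k=a_k+m_2-d_k$, and the support of $\mathbf\Phi_2\mathbf x_2$ has dimension $m_2-\dim(W\cap N_k)$. The nonempty fibers of $G_k$ over its second component are thus translates of a subspace $T_k\subseteq E_k$ of dimension

$$\rho_k=a_k-d_k+\dim(W\cap N_k).\tag{13}$$

This formula also appears in [1, Appendix A].

Within class $k$, the vector $\mathbf y$ determines $\mathbf x_1$ almost surely if and only if $\mathbf\Phi_1$ is injective on $T_k$. In that case $\mathbf x_1=g_k(\mathbf y)$ for an affine map $g_k$ on $Y_k$, and

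$$\dim Y_k=a_k+m_2-d_k.\tag{14}$$

The next lemma refines the classify-then-reconstruct argument of [2].

**Lemma 6.** *Suppose $\rho_k\le m_1$ for all $k$, and the spaces $W\cap N_k$ are pairwise distinct among classes with $\rho_k=m_1$. Then $M_0=0$ for almost every $\mathbf\Phi_1$.*

*Proof:* Almost every $\mathbf\Phi_1$ is injective on all $T_k$. We claim that, almost surely, $G_k\ne G_i$ implies $Y_k\ne Y_i$.

If $Y_k=Y_i$, comparing fibers gives $\rho_k=\rho_i$. Comparing projections to the second component gives $W\cap N_k=W\cap N_i$. Hence only pairs with $\rho_k=\rho_i<m_1$ need attention.

For such a pair, exchange the indices if necessary and fix $(\mathbf u,\mathbf z)\in G_k\setminus G_i$. If $G_i$ has no point over $\mathbf z$, the claim follows. Otherwise its fiber is $\mathbf u'+T_i$, with $\mathbf u-\mathbf u'\notin T_i$. Almost every $\mathbf\Phi_1$ is injective on $T_i+\mathbb R(\mathbf u-\mathbf u')$, which has dimension at most $m_1$. Then $(\mathbf\Phi_1\mathbf u,\mathbf z)\in Y_k\setminus Y_i$, proving the claim.

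Given $\mathbf y$, choose a support $Y_i\ni\mathbf y$ of least dimension and output $g_i(\mathbf y)$. In class $k$, almost surely every support containing $\mathbf y$ contains $Y_k$. So $Y_i=Y_k$, hence $G_i=G_k$, and the output is correct. ∎

### B. Proof of Theorem 1

*Upper bounds.* Fix $(D_k)$, a feasible $m_1$, and a subspace $W$ witnessing feasibility. To identify null sets, we may take the $N_k\subseteq D_k$ independent and uniform. Almost surely $\dim(W\cap N_k)=\max\{d_k-c_k,0\}$, and so

$$\rho_k=\max\{a_k-d_k,\ r_k-b_k\}\le m_1.$$

If $m_1>m_0$, at most one class has $\rho_k=m_1$, and Lemma 6 applies.

Suppose instead that (3) holds. With at most one exception, a class with $\rho_k=m_1$ has $r_k-b_k=m_1$ and $d_k>a_k-m_1=c_k\ge1$. For such a class, $W\cap N_k$ is a uniformly distributed nonzero proper subspace of $W\cap D_k$, so its law has no atoms. By independence, Lemma 6 again applies almost surely.

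The set of flags $(N_k\subseteq D_k)_k$ for which $m_1$ is feasible but no $W$ meets the hypotheses of Lemma 6 is semialgebraic. In both cases above its sections over $(D_k)$ are null, so Fubini's theorem shows that it is null. Every integer above a feasible one is feasible, and both upper bounds follow.

*Lower bound for $m_1^\star$.* Reliable reconstruction gives a sequence of kernels $\mathbf\Phi_2^{(q)}$ with orthonormal rows along which $M_0\to0$. Pass to a convergent subsequence, and let $W$ be the row space of the limit.

Fix $k$. Let $H$ be the $r_k$-dimensional space of centered linear functions of $\mathbf x$ in class $k$, with the covariance inner product. Let $H_1\subseteq H$ consist of the functions of $\mathbf x_1$. Let $R_q\subseteq H$ be the span of the centered observations.

The class-$k$ MMSE is at most $M_0/\pi_k$. It equals the sum of the squared distances from the centered coordinates of $\mathbf x_1$ to $R_q$. Along a further subsequence, $R_q$ therefore converges to a space $R\supseteq H_1$ of dimension at most $m_1+m_2$.

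The space $R$ also contains the centered variable $\mathbf v^{\mathrm T}\mathbf x_2$ for each $\mathbf v\in W$. The resulting map $W\to R/H_1$ has kernel $W\cap D_k$. Thus

$$m_1+m_2\ge\dim R\ge a_k+m_2-d_k,$$

which is (5). Moreover, revealing all of $\mathbf x_2$ makes the class-$k$ error zero. Then $\mathbf\Phi_1\mathbf x_1$ and $\mathbf x_2$ span $H$, so $r_k\le m_1+b_k$. Hence $m_1$ is weakly feasible, and $m_1+1$ is feasible.

*Lower bound for $m_1^\circ$.* Under (3) we have $1\le a_k<n_1$, so the $E_k$ are almost surely distinct. Suppose $M_0=0$ for fixed kernels. The preceding argument, applied to a constant sequence, gives $m_1\ge m_0$ and (5) for the row space $W$.

If equality held for two classes $k$ and $i$, then (14) would give $Y_k=Y_i=\mathbb R^{m_1+m_2}$. Both classes would have positive densities there. An error-free decoder would agree almost everywhere with both $g_k$ and $g_i$, so $g_k=g_i$. The images of these maps are translates of $E_k$ and $E_i$, a contradiction. Thus $m_1$ is feasible. ∎

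## APPENDIX B

### A. Packing and Alignment

In this subsection $0\le t_k\le m$, $0\le j_k\le p$ and $n=m+p$. Write $\mathsf P(m,p;\mathbf t,\mathbf j)$ if the pairs pack into $m\times p$.

This property says that some minor, a polynomial with integer coefficients, is not identically zero. It is therefore the same over $\mathbb R$ and $\mathbb C$, and general subspaces witness it whenever any do. It is symmetric in $(m,\mathbf t)$ and $(p,\mathbf j)$, and it survives decreasing any $t_k$ or $j_k$.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Call a tuple of subspaces $D_k\subseteq\mathbb F^n$, of dimensions $p+t_k-j_k$, *aligned* if some $m$-dimensional $W\subseteq\mathbb F^n$ satisfies $\dim(W\cap D_k)\ge t_k$ for all $k$. Every $m$-dimensional $W$ satisfies

$$\dim(W^\perp\cap D_k^\perp)=\dim(W\cap D_k)-t_k+j_k.\tag{15}$$

Write $\mathsf U(m,p;\mathbf t,\mathbf j)$ if *every real* tuple is aligned. By (15), $\mathsf U$ has the same symmetry as $\mathsf P$.

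**Lemma 7.** *If $\mathsf P$ fails, the aligned tuples form a null set. If $\mathsf P$ holds, they contain a nonempty open set, and over $\mathbb C$ every tuple is aligned.*

*Proof:* Put $e_k=m-t_k+j_k$. Let $Z$ consist of all $(W,(A_k),(\mathbf H_k))$ with

$$\dim W=m,\quad A_k\subseteq W,\quad\dim A_k=t_k,\quad\mathbf H_k\in\mathbb F^{e_k\times n},\quad\mathbf H_kA_k=0.$$

This is a vector bundle over the manifold of choices of $(W,(A_k))$. Consider its projection to $(\mathbf H_k)$ at a point where all $\mathbf H_k$ have full row rank, and put $D_k=\operatorname{Null}\mathbf H_k$.

A tangent vector consists of $X\in\operatorname{Hom}(W,\mathbb F^n/W)$, lifts $X_k\in\operatorname{Hom}(A_k,\mathbb F^n/A_k)$ of $X|_{A_k}$, and matrices $\dot{\mathbf H}_k$ satisfying $\dot{\mathbf H}_k|_{A_k}=-\mathbf H_kX_k$. Changing the lift changes $\mathbf H_kX_k$ by an arbitrary map into $\mathbf H_kW$. The differential is therefore onto exactly when the natural map

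$$\operatorname{Hom}(W,\mathbb F^n/W)\longrightarrow\bigoplus_k\operatorname{Hom}\big(A_k,\mathbb F^n/(W+D_k)\big)$$

is onto. By transposition, this means that the sum of the spaces $A_k\otimes(W+D_k)^\perp$ in $W\otimes W^\perp$ is direct.

By (15), $\dim(W+D_k)^\perp\ge j_k$. If $\mathsf P$ fails, every such point is thus critical, and Sard's theorem gives the first assertion.

If $\mathsf P$ holds, choose witnesses $A_k\subseteq W$ and $B_k\subseteq W^\perp$, and a complement $W'$ of $W$. Put $D_k=A_k\oplus(W'\cap B_k^\perp)$. Then $(W+D_k)^\perp=B_k$, so the projection is a submersion at the corresponding point and its image has interior. Over $\mathbb C$ the aligned tuples form a Zariski-closed set, since the Grassmannian is projective. They therefore include all tuples. ∎

We next use Schofield's theorem [9, Theorem 5.4]. For complex representations of a quiver without oriented cycles, the generic dimension of $\operatorname{Ext}^1$ between dimension vectors $\alpha$ and $\beta$ is

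$$\operatorname{ext}(\alpha,\beta)=\max_{\alpha'}\big(-\langle\alpha',\beta\rangle\big).$$

Here $\langle\cdot,\cdot\rangle$ is the Euler form, and $\alpha'$ ranges over the dimension vectors of subrepresentations of a general representation of dimension $\alpha$. Having a subrepresentation of given dimension is a closed condition, so these vectors occur in every representation of dimension $\alpha$.

**Lemma 8 (Schofield's criterion).** *Property $\mathsf P(m,p;\mathbf t,\mathbf j)$ holds if and only if some tuple, or equivalently a general tuple, of $t_k$-dimensional subspaces $A_k\subseteq\mathbb C^m$ satisfies*

$$\sum_k j_k\dim(V\cap A_k)\le p\dim V\qquad\text{for all subspaces }V\subseteq\mathbb C^m.\tag{16}$$

*Consequently, $\mathsf P$ is unchanged by any positive rescaling of $(p,\mathbf j)$, or of $(m,\mathbf t)$, that preserves integrality.*

*Proof:* Use the quiver with one arrow from each leaf $k$ to a central vertex. Take $\alpha=(m;(t_k))$ and $\beta=(p;(p-j_k))$. General representations are tuples of inclusions $A_k\subseteq\mathbb C^m$ and $B_k^\perp\subseteq\mathbb C^p$. Their $\operatorname{Ext}^1$ is the cokernel of

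$$\operatorname{Hom}(\mathbb C^m,\mathbb C^p)\longrightarrow\bigoplus_k\operatorname{Hom}(A_k,\mathbb C^p/B_k^\perp),$$

which vanishes exactly when (6) is direct. For $\alpha'=(u;(v_k))$, the Euler form is $up-\sum_kv_kj_k$. This gives (16). The last assertion follows from the homogeneity of (16) and the symmetry of $\mathsf P$. ∎

**Lemma 9.** *If $m$, $p$ and all $t_k,j_k$ are even, then $\mathsf P$ implies $\mathsf U$.*

*Proof:* Pairs with a zero entry impose no condition, so discard them. By Lemma 8, $\mathsf P(m/2,p/2;\mathbf t/2,\mathbf j/2)$ holds. Its incidence conditions define Schubert varieties in $\operatorname{Gr}_{m/2}(\mathbb C^{n/2})$, indexed by the rectangles $(t_k/2)\times(j_k/2)$.

General translates of these varieties meet, by Lemma 7. By Kleiman's theorem [15], they meet generically transversely in the expected dimension. The product of their classes is thus the class of a nonempty effective cycle, and is nonzero.

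We now apply [12, Theorem 5.2]. A Young diagram $\lambda$ is *doubled* by replacing each box with a $2\times2$ square. The real Schubert varieties of doubled diagrams carry rational cohomology classes, and there is a ring isomorphism

$$H^*(\operatorname{Gr}_m(\mathbb R^n);\mathbb Q)\longrightarrow H^*(\operatorname{Gr}_{m/2}(\mathbb C^{n/2});\mathbb Q)$$

sending the class of the doubled diagram to $2^{|\lambda|}$ times the class of $\lambda$.

For any real tuple $(D_k)$, the set $\Omega_k=\{W:\dim(W\cap D_k)\ge t_k\}$ is a Schubert variety with the doubled diagram $t_k\times j_k$. Hence $\prod_k[\Omega_k]\ne0$. Each $[\Omega_k]$ lifts to cohomology relative to the open complement of $\Omega_k$. If those complements covered the Grassmannian, the product would vanish. So $\bigcap_k\Omega_k\ne\emptyset$. ∎

**Lemma 10.** *Property $\mathsf U$ is preserved by each of the following operations, provided all entries stay nonnegative:*

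- (a) *decreasing one $t_k$ by one;*
- (b) *increasing $m$ by one;*
- (c) *decreasing $m$ and every $t_k$ by one.*

*Proof:* Start with a tuple $(D_k)$ for the new parameters.

For (a), enlarge the relevant $D_k$ by one dimension and apply the old property. Returning to $D_k$ loses at most one dimension of intersection.

For (b), choose a vector outside all $D_k$, which are proper subspaces. Apply the old property in the quotient by that vector, and take the preimage of the solution.

For (c), let $Q$ be the new ambient space. Apply the old property to the spaces $D_k\oplus\mathbb R\subseteq Q\oplus\mathbb R$. Take a hyperplane of the solution that is contained in $Q$. Each intersection loses at most one dimension. ∎

### B. Proof of Theorem 2

Put $m=m_2$ and $p=n_2-m_2$. With the pairs (7), the source spaces have $\dim D_k=p+t_k-j_k$. An integer $m_1\ge m_0$ is feasible exactly when, for some $h$ and $W$, we have $\dim(W\cap D_k)\ge t_k$ for all $k$. These inequalities force $t_k\le m$ and $j_k\le p$. Also, every $m$-dimensional $W$ satisfies

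$$\dim(W\cap D_k)\ge\max\{0,t_k-j_k\},\tag{17}$$

so pairs with a nonpositive entry impose no condition.

Lemma 7 now shows that $\nu\ge\ell$ almost surely. It also shows that $\nu=\ell$ with positive probability when the density is everywhere positive. Since $\ell+\gamma\ge m_0+1$, Theorem 1 gives all the assertions once we prove $\nu\le\ell+\gamma$.

Take the pairs (7) at $m_1=\ell$, for an $h$ that makes them pack. We need $W$ with $\dim(W\cap D_k)\ge t_k-\gamma$ for all $k$. By (17), we may discard every class with $\min\{t_k,j_k\}\le\gamma$. If none remains, we are done. Otherwise it suffices to prove $\mathsf U(m,p;\mathbf t-\gamma,\mathbf j-\gamma)$ for the remaining classes.

We construct even parameters $(m',\mathbf t')$ such that, whatever the parameters on the other side are,

$$\mathsf P(m,\cdot\,;\mathbf t,\cdot)\Rightarrow\mathsf P(m',\cdot\,;\mathbf t',\cdot),\qquad \mathsf U(m',\cdot\,;\mathbf t',\cdot)\Rightarrow\mathsf U(m,\cdot\,;\mathbf t-\gamma,\cdot).\tag{18}$$

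By the definition of $\gamma$, the following four cases are exhaustive. If class $h$ was discarded, omit all references to it.

1. *$m$ is even.* Take $m'=m$ and $t_k'=2\lfloor t_k/2\rfloor$. Shrinking the $A_k$ gives the first implication. Lemma 10(a) gives the second.

2. *$m$ is odd and $\gamma=2$.* Take $m'=m-1$ and $t_k'=2\lfloor(t_k-1)/2\rfloor$. For the first implication, intersect all $A_k$ with one hyperplane and shrink them. For the second, use Lemma 10(b) and then (a).

3. *$m$ is odd, $\gamma=1$, $t_h$ is even and all other $t_k$ are odd.* Take $m'=m-1$ and $t_k'=2\lfloor t_k/2\rfloor$. Since $t_h<m$, some hyperplane contains $A_h$. Proceed as in case 2 with that hyperplane.

4. *$m$ is odd, $\gamma=1$, $t_h$ is odd and all other $t_k$ are even.* Take $m'=m+1$ and $t_k'=2\lceil t_k/2\rceil$. Adjoining the new coordinate vector to $A_h$ keeps (6) direct. For the second implication, use Lemma 10(c) and then (a).

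By symmetry, there are even parameters $(p',\mathbf j')$ with the analogous properties. The first implication in (18), used on each side, gives $\mathsf P(m',p';\mathbf t',\mathbf j')$. Lemma 9 gives $\mathsf U(m',p';\mathbf t',\mathbf j')$. The second implication, used on each side, gives $\mathsf U(m,p;\mathbf t-\gamma,\mathbf j-\gamma)$. ∎

### C. Proof of Proposition 3

The source is nondegenerate, $m_0=a-1$, $\gamma=1$, and the $D_k$ are planes in $\mathbb R^4$. Four pairs $(1,1)$ pack into $2\times2$, and five do not. Hence $\ell=a$, and by Lemma 7 the value $a-1$ is almost surely not weakly feasible. Theorems 1 and 2 give $a\le m_1^\star\le m_1^\circ\le a+1$ almost surely, with $m_1^\circ=a$ on an event of positive probability.

Identify $\mathbb R^4$ with $\mathbb C^2$, and put $D(z)=\{(u,zu):u\in\mathbb C\}$. A real plane meeting two distinct spaces $D(z_1)$ and $D(z_2)$ nontrivially is spanned by vectors $(u_1,z_1u_1)$ and $(u_2,z_2u_2)$. It meets a third space $D(z)$ nontrivially only if

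$$\frac{u_1(z-z_1)}{u_2(z-z_2)}\in\mathbb R.$$

This places $z$ on a fixed circle or line through $z_1$ and $z_2$. Choose five points with no four on a circle or line. Then no real plane meets four of the five spaces $D(z_k)$ nontrivially. By compactness of the Grassmannian, this remains true on an open set of tuples $(D_k)$.

Take a source in this open set with distinct $E_k$. Let $m_1=a$, and let $\mathbf\Phi_1$ be injective on every $E_k$. In class $k$, we have $\mathbf x_1=g_k(\mathbf y_1)$, where the affine maps $g_k$ are distinct and do not depend on $\mathbf\Phi_2$.

For each $\mathbf\Phi_2$ with orthonormal rows, two classes $k,i$ have $d_k=d_i=0$, and this persists for nearby kernels. By (14), their observations have positive densities $f_k,f_i$, which vary continuously with $\mathbf\Phi_2$. Therefore

$$M_0\ge\frac12\int\min\{\pi_kf_k,\pi_if_i\}\,\|g_k-g_i\|^2\,d\mathbf y>0.$$

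By Fatou's lemma, the integral is locally bounded away from zero. The set of kernels with orthonormal rows is compact, so $\inf_{\mathbf\Phi_2}M_0>0$. Thus $m_1^\star=m_1^\circ=a+1$ with positive probability. ∎

## APPENDIX C

### A. Proof of Theorem 4

*Part 1.* Necessity is a dimension count in (6). For sufficiency we verify (16) for general $A_k$. The case $V=\mathbb C^m$ is the assumed inequality $\sum_kt_kj_k\le mp$.

Let $0<u=\dim V<m$ and $v_k=\dim(V\cap A_k)$. The subspace $V$ shows that the general tuple $(A_k)$ is aligned for the pairs $(v_k,\,m-u-t_k+v_k)$ in $u\times(m-u)$. By Lemma 7 these pairs pack. Hence the nonnegative numbers

$$s_k=\frac{v_k(m-u-t_k+v_k)}{u(m-u)}$$

sum to at most one. Put

$$\tau_k=\frac{t_k}{m},\qquad\delta_k=\frac{v_k}{u}-\tau_k,\qquad\kappa=\frac{u}{m-u},\qquad\omega_k=1-\tau_k+\kappa\tau_k>0.$$

Then

$$s_k=(\tau_k+\delta_k)(1-\tau_k+\kappa\delta_k)\ge\tau_k(1-\tau_k)+\omega_k\delta_k.$$

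Choose $i$ maximizing $j_i/\omega_i$. It follows that

$$\omega_i\sum_kj_k\delta_k\le j_i-\sum_kj_k\tau_k(1-\tau_k)\frac{\omega_i}{\omega_k}.\tag{19}$$

Moreover,

$$\begin{aligned}\tau_k(1-\tau_k)\omega_i&=\tau_k(1-\tau_i)\,(1-\tau_k)+\tau_i(1-\tau_k)\,\kappa\tau_k\\&\ge\min\{\tau_k,\tau_i\}\big(1-\max\{\tau_k,\tau_i\}\big)\,\omega_k.\end{aligned}$$

By (10), the right side of (19) is at most zero. Thus $\sum_kj_kv_k\le u\sum_kj_k\tau_k\le up$, which is (16).

*Part 2.* By Lemma 8, packing depends only on $\tau=t/m$ and $\eta=j/p$. It is equivalent to $K\phi(\tau)\eta\le1$, where

$$\phi(\tau)=\max_{V\ne0}\frac{\sum_k\dim(V\cap A_k)}{K\dim V}$$

for general $A_k$. Taking $V=A_1$ gives $\phi(\tau)\ge1/K$ for $\tau>0$. So $1/(K\phi(\tau))$ is the largest $\eta$ that packs, and $\phi$ is a well-defined nondecreasing function of rational $\tau$. Also $\phi(0)=0$ and $\phi(\tau)\ge\tau$. Let $\mathcal F$ be its set of fixed points. We record three facts.

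(i) *Every value of $\phi$ lies in $\mathcal F$.* For $\tau>0$, take a maximizing $V$, with $u=\dim V$ and $v_k=\dim(V\cap A_k)$. Put $v=\sum_kv_k\ge u$. The spaces $V\cap A_k\subseteq V$ satisfy (16) with $j=u$ and $p=v$. So the pairs $(v_k,u)$ pack into $u\times v$, as does each cyclic shift of this list. Using the same general $B_k$ for all shifts, take the direct sum in the first factor. Then $K$ pairs $(v,u)$ pack into $Ku\times v$. Since $v/(Ku)=\phi(\tau)$, we obtain $\phi(\phi(\tau))\le\phi(\tau)$.

(ii) *$\mathcal F$ is invariant under $\tau\mapsto1-\tau$.* For any $V$ of dimension $u$, with $v_k=\dim(V\cap A_k)$, we have $\dim(V^\perp\cap A_k^\perp)=m-u-t+v_k$. Hence $\sum_kv_k\le K\tau u$ is equivalent to
$$\sum_k\dim(V^\perp\cap A_k^\perp)\le K(1-\tau)(m-u).$$

(iii) *$\mathcal F\setminus\{0\}$ is invariant under $\tau\mapsto1/(K\tau)$.* If $0<\tau\in\mathcal F$, the ratios $\tau$ and $\eta=1/(K\tau)\le1$ pack. Symmetry of packing gives $K\phi(\eta)\tau\le1$, so $\phi(\eta)=\eta$.

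Since $0\in\mathcal F$, facts (ii) and (iii) put every $\xi_i$ and $1-\xi_i$ in $\mathcal F$. Part 1, applied with $\eta=1/(K\tau)$, adds every rational $\tau$ with $K\tau(1-\tau)\ge1$.

The set $\mathcal F$ misses $(\xi_0,\xi_1)=(0,1/K)$. For $i\ge1$, the map $\tau\mapsto1-1/(K\tau)$ sends $\mathcal F\cap(\xi_i,\xi_{i+1})$ into $\mathcal F\cap(\xi_{i-1},\xi_i)$. By induction, $\mathcal F$ misses all these intervals, and by (ii) it misses their reflections.

For $K\le3$ the sequence $\xi_i$ reaches $1$. For $K\ge4$ it increases to the smaller root of $K\tau(1-\tau)=1$. Hence $\mathcal F=\Xi_K\cap\mathbb Q$. Fact (i) and monotonicity show that $\phi(\tau)$ is the least element of $\mathcal F$ that is at least $\tau$. For rational $\tau$, this is $\lceil\tau\rceil_K$. ∎

### B. Proof of Corollary 5

For $m_1\ge r-b$ we have $r-m_1-m_2\le n_2-m_2$. By Theorem 4, $L$ is therefore the least such $m_1$ for which $K$ copies of $(a-m_1,\,r-m_1-m_2)$ pack into $m_2\times(n_2-m_2)$.

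By Lemma 7, almost surely no smaller integer is weakly feasible. Theorem 1 then gives $m_1^\star\ge L$. At $m_1=L+1$, the pairs (7) are entrywise at most $(a-L,\,r-L-m_2)$, so $\ell\le L+1$. Theorem 2 with $\gamma=1$ gives $m_1^\circ\le L+2$. ∎
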